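# EXTENDED LINEAR MODELING OF HAZARDS WHEN INTERNAL COVARIATES ARE SEEN ONLY AT VISITS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Rates of convergence for counting process regression are well understood when covariate paths are observed continuously. We determine the minimax rates when the covariates are recorded only at visits, with no model for their evolution beyond increments of order $t^H$ over time $t$. For a functional ANOVA model of order $d$ with $p$-smooth components, and a bounded expected number of visits, the optimal squared error is $n^{-2p/(2p+d+\kappa)}$. Here $\kappa=1/H$ for Poisson visits and $\kappa=\max(p,1)/H$ for scheduled visits or visits with unknown intensity. Renewal visits fill the range between these values. The rates are found, without logarithmic gaps, for every visit frequency. The faster rate is attained by a monotone estimating equation, which can be tuned without knowing $p$ or $H$. When visits follow a known protocol and $p>1$, estimates that ignore the protocol, as likelihood methods do, cannot attain this rate uniformly.

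*Key words and phrases:* Counting process, functional ANOVA model, informative visits, internal covariates, joint modeling, minimax lower bound, rates of convergence, splines.

## 1. Introduction

Counting process regression is one of the two contexts in which Huang (2001) works out the theory of concave extended linear models. His treatment allows internal covariates. It shows that, for $p>d/2$, spline maximum likelihood estimates a log-hazard whose components are $p$-smooth functions of at most $d$ variables with squared error $n^{-2p/(2p+d)}$. The likelihood, however, requires the whole covariate path, including its value at each event. An internal covariate such as blood pressure is measured at a few visits, and almost never at the moment of death. This paper determines what becomes of the rate in that situation, and what must replace maximum likelihood.

Let $(\mathcal F_t)_{0\le t\le1}$ be a filtration satisfying the usual conditions. The marker $X$ is a continuous adapted process in $[0,1]^{L-1}$, and $U(t)=(t,X(t))\in\mathcal U=[0,1]^L$. Follow-up ends at a stopping time $T\le1$, and $Y(t)=\mathrm{ind}(t\le T)$. The counting process $N$ of events has intensity
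$$E[N(dt)\mid\mathcal F_{t-}]=Y(t)\exp\eta(U(t))\,dt. \tag{1.1}$$
Visits take place at stopping times $V_1<V_2<\cdots$, with counting process $V$. The *record* of a subject consists of $T$, $N$ and the points $U(V_j)$ with $V_j\le T$. We observe $n$ independent records with a common law.

The visit frequency $\lambda=\lambda_n\ge1$ may be fixed or may grow with $n$. We consider three visit schemes.

**Renewal visits (R).** The visits form a stationary renewal process whose intensity relative to $(\mathcal F_t)$ equals its intensity relative to its own history. The gaps have density $\lambda q(\lambda\,\cdot)$. Here $q$ is a known density with mean one, and $q(s)\asymp s^{\gamma-1}$ as $s\downarrow0$ for some $\gamma\ge1$. Poisson visits have $\gamma=1$.

**Scheduled visits (S).** Here $V_j=(j-\upsilon)/\lambda$, where $\upsilon$ is $\mathcal F_0$-measurable and uniform on $(0,1)$.

**Unmodeled visits (U).** The process $V$ has an unknown predictable intensity in $[\lambda/2,2\lambda]$, which may depend on the current, unobserved marker value.

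How well can $\eta$ be estimated without a model for $X$? Does the dimensionality reduction principle of Stone (1994) survive? How many visits recover the complete-data rate, and does their timing matter?

We answer these questions by matching upper and lower bounds. As an example, take an additive model with $p=2$ and a marker that may be as rough as a diffusion ($H=1/2$).

| Observation of the marker | Optimal squared error, $\lambda$ fixed | Visits needed for $n^{-4/5}$ |
|---|---|---|
| Continuous | $n^{-4/5}$ | not applicable |
| Poisson visits | $n^{-4/7}$ | $n^{2/5}$ |
| Scheduled or unmodeled visits | $n^{-4/9}$ | $n^{4/5}$ |

Nonparametric theory for (1.1) assumes that the covariates are available throughout follow-up; see Nielsen and Linton (1995), Huang and Stone (1998), Huang (2001), and Comte, Gaïffas and Guilloux (2011). With intermittent measurements, carrying the last value forward causes bias (Andersen and Liestøl (2003)). Joint modeling removes the bias by specifying the law of the marker (Tsiatis and Davidian (2004)).

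The closest work that avoids such a specification uses kernel weights on the time since measurement. Cao, Churpek, Zeng and Fine (2015) and Cao and Fine (2021) treat the Cox model in this way, and Sun and Cao (2023) allow time-varying coefficients. Those papers assume linear marker effects. To our knowledge, the optimal rates for (1.1) under the schemes above have not been determined. A contrast between common and random designs is known for the different problem of estimating a mean curve (Cai and Yuan (2011)).

Several of our tools have precedents. Rathbun, Shiffman and Gwaltney (2007) estimate an integrated intensity by random sampling in time, when covariates are also seen at the events. Our correction term has the augmented form of Robins, Rotnitzky and Zhao (1994). The preceding measurement serves as an instrument in the sense of Newey and Powell (2003), and monotonicity replaces concavity as in Juditsky and Nemirovski (2019). The main lower bound uses a flow in the spirit of Moser (1965). The limitation of likelihood methods in Section 4 is an instance of the phenomenon found by Robins and Ritov (1997).

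Section 2 gives a rate theorem for general estimation spaces. Section 3 gives the optimal rates for structural models. Section 4 treats visits governed by a protocol. The proofs are in the Appendices.

**Notation.** On $\mathcal U$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Lebesgue $L_2$ norm. The symbol $E_n$ denotes an average over subjects, and time integrals are over $[0,1]$ unless limits are shown. Constants $c$, $C$, and those implicit in $\lesssim$, $\asymp$ and $O_P$, do not depend on $n$, $\lambda$ or the particular law satisfying the stated conditions.

## 2. Description of Main Results

### 2.1. Two estimates

Fix $M\ge2$ and $0<H\le1$.

**Condition 2.1.** For all $j$ and $0<t\le1$, on $\{V_j\le T\}$,
$$E\Big[\sup_{V_j\le v\le (V_j+t)\wedge1}|U(v)-U(V_j)|^{L+3}\ \Big|\ \mathcal F_{V_j}\Big]\le(Mt^H)^{L+3}.$$

**Condition 2.2.** (i) The measure $E\sum_jY(V_j)\,\mathrm{ind}(U(V_j)\in\cdot)$ has a density between $\lambda/M$ and $M\lambda$ on $\mathcal U$.

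(ii) On $\{V_j\le T\}$, the conditional probability given $\mathcal F_{V_j}$ that $T\wedge V_{j+1}\ge(V_j+1/(M\lambda))\wedge1$ is at least $1/M$.

Condition 2.1 holds for uniformly $H$-Hölder paths. It holds with $H=1/2$ for reflected Itô processes with bounded coefficients. No Markov property is assumed, and the marker may respond to past visits and events. Condition 2.2 takes the place of Condition 3.3 of Huang (2001).

Let $\mathbb G$ be a finite-dimensional space of continuous functions containing the constants, and set $\mathbb G_K=\{g\in\mathbb G:\|g\|_\infty\le K\}$. Let $\bar U(t)$ be the value of $U$ at the last visit strictly before $t$. Given $\delta>0$, set $Q(t)=Y(t)$ if the time since that visit lies in $(\delta,2\delta]$, and $Q(t)=0$ otherwise. Write $\Delta f=f(U)-f(\bar U)$. For $g,\phi\in\mathbb G$, define
$$\Psi^0(g;\phi)=\frac1{\lambda\delta}E_n\int Q\,\phi(\bar U)\{dN-e^{g(\bar U)}dt\}.$$
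When $V$ has an intensity $\pi$ that is known from the record, define also
$$\Psi^1(g;\phi)=\Psi^0(g;\phi)-\frac1{\lambda\delta}E_n\int Q\,\phi(\bar U)\,\Delta e^{g}\,\frac{dV}{\pi}.$$
Both can be computed from the records. For $k=0,1$, let $\hat\eta^k\in\mathbb G_K$ solve
$$\Psi^k(\hat\eta^k;g-\hat\eta^k)\le0\qquad\text{for all }g\in\mathbb G_K. \tag{2.1}$$
A solution exists by Brouwer's theorem.

The estimate $\hat\eta^0$ maximizes the carried-forward likelihood on short windows. The additional term in $\Psi^1$ uses the next visit to remove the bias of carrying forward: $E\Psi^1(\eta;\phi)=0$, however the marker moves. The function $\Psi^1$ need not be the gradient of any criterion, but it is strongly monotone when $\delta$ is small.

### 2.2. Rates of convergence

As in Huang (2001), set $N_n=\dim\mathbb G$, $A_n=\sup_{g\in\mathbb G}\|g\|_\infty/\|g\|$ and $\rho_n=\inf_{g\in\mathbb G}\|g-\eta\|_\infty$. One more constant is needed. Put $\mathrm{osc}_rg(u)=\sup_{|u'-u|\le r}|g(u')-g(u)|$. Let $B_n\ge1$ be such that, for all $g\in\mathbb G$ and $r>0$,
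$$\|\mathrm{osc}_rg\|_\infty\le B_nr\|g\|_\infty,\qquad \|\mathrm{osc}_rg\|^2\le(B_nr)^2(1+B_nr)^L\|g\|^2. \tag{2.2}$$

**Theorem 2.1.** *Suppose Conditions 2.1 and 2.2 hold, $\|\eta\|_\infty\le K-1$, $\rho_n\le1$, and $|\eta(u)-\eta(u')|\le K|u-u'|^\beta$ for some $0<\beta\le1$. There is a constant $c_0=c_0(K,L,M,H)>0$ such that the following hold whenever*
$$\delta\le c_0\min(\lambda^{-1},B_n^{-1/H})\qquad\text{and}\qquad A_n^2\log^2n/(n\lambda\delta)\to0.$$

(i) *With probability tending to one $\hat\eta^0$ is unique, and*
$$\|\hat\eta^0-\eta\|^2=O_P\Big(\frac{N_n}{n\lambda\delta}+\rho_n^2+\delta^{2H\beta}\Big).$$

(ii) *Suppose also that $\pi\ge\pi_n$ wherever $Q=1$, where $A_n^2\log^2n/(n\lambda\delta\pi_n)\to0$. Then with probability tending to one $\hat\eta^1$ is unique, and*
$$\|\hat\eta^1-\eta\|^2=O_P\Big(\frac{N_n}{n\lambda\delta}\Big\{1+\frac{\delta^{2H\beta}}{\pi_n}\Big\}+\rho_n^2\Big).$$

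For Poisson visits, (ii) is Huang's bound $N_n/n+\rho_n^2$ with $n$ replaced by $n\min(1,\lambda B_n^{-1/H})$. This is the order of the number of events that occur before the marker can move a distance $1/B_n$ from its last recorded value.

## 3. Structural Models

**Functional ANOVA models.** Let $\mathcal S$ be a hierarchical collection of subsets of $\{1,\dots,L\}$ that involves at least one marker coordinate, and set $d=\max_{s\in\mathcal S}\#(s)$. Let $\Theta$ consist of the sums $\sum_{s\in\mathcal S}\eta_s(u_s)$ in which each $\eta_s$ has Hölder norm of order $p>0$ at most $M$. Saturated and additive models are included. For a given visit scheme, let $\mathcal P_n$ be the set of all laws satisfying (1.1) with $\eta\in\Theta$ and Conditions 2.1 and 2.2.

We call $\epsilon$ the *optimal rate* if some estimate has $\|\hat\eta-\eta\|^2=O_P(\epsilon)$ uniformly on $\mathcal P_n$ and, for some $c>0$,
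$$\liminf_n\ \inf_{\tilde\eta}\ \sup_{P\in\mathcal P_n}P(\|\tilde\eta-\eta\|^2\ge c\epsilon)>0.$$
Set
$$\epsilon_0=n^{-\frac{2p}{2p+d}},\qquad \epsilon_1=(n\lambda)^{-\frac{2p}{2p+d+1/H}},$$
$$\epsilon_2=(n\lambda)^{-\frac{2p}{2p+d+p/H}},\qquad \epsilon_3=(n\lambda^{1+\gamma})^{-\frac{2p}{2p+d+\gamma/H-2}}.$$
From now on, $M$ exceeds a constant depending only on $L$, $p$, $H$ and $q$.

**Theorem 3.1.** *For every $p>0$, $0<H\le1$ and sequence $\lambda_n\ge1$, the optimal rate is*
$$\max\{\epsilon_0,\epsilon_1,\min(\epsilon_2,\epsilon_3)\}\quad\text{under (R)},\qquad \max\{\epsilon_0,\epsilon_1,\epsilon_2\}\quad\text{under (S) and (U)}.$$
*It is attained by $\hat\eta^0$ or $\hat\eta^1$ with a spline space $\mathbb G$.*

The next two statements follow by comparing exponents.

**Corollary 3.1.** *For fixed $\lambda$, the optimal rate is $n^{-2p/(2p+d+\kappa)}$, where*
$$\kappa=\frac{\max\{1,\min(p,\gamma-2H)\}}H\quad\text{under (R)},\qquad \kappa=\frac{\max(1,p)}H\quad\text{under (S) and (U)}.$$

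**Corollary 3.2.** *The complete-data rate $\epsilon_0$ is attainable under (R) if and only if $\lambda\gtrsim n^{1/\{H(2p+d)\}}$. It is attainable under (S) or (U) if and only if $\lambda\gtrsim n^{\max(1,p)/\{H(2p+d)\}}$.*

Thus dimensionality reduction survives, since the rates do not involve $L$. Intermittent observation adds $\kappa$ dimensions to the problem. Under (S) and (U), no amount of smoothness brings the exponent above $2H/(2H+1)$ when $\lambda$ is fixed. For $p>1$, randomizing the gaps reduces the required number of visits to its $p$th root.

**Linear models.** Now let $\Theta$ consist of the affine functions with coefficients bounded by $M$.

**Theorem 3.2.** *Under (S) and (U), the optimal rate is $\max\{n^{-1},(n\lambda)^{-2H/(2H+1)}\}$.*

The lower bound concerns a single marker coefficient, so it applies to the Cox model as well. For Lipschitz paths and fixed $\lambda$, that coefficient cannot be estimated faster than $n^{-1/3}$ under these schemes.

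**Remark 3.1.** All the lower bounds use survival data with uniformly Hölder marker paths. The bound $\max(\epsilon_0,\epsilon_1)$ uses an external marker that is independent of the visits and whose law may be revealed to the statistician. The bounds involving $\epsilon_2$ and $\epsilon_3$, and the second term in Theorem 3.2, use a marker of unknown law that responds to the visit times.

## 4. Visits Governed by a Protocol

Suppose the record also contains an $\mathcal F_0$-measurable baseline variable $\xi\in[0,1]$. Suppose the visit intensity lies in $[\lambda/2,2\lambda]$ and, during follow-up, is a function of $t$, $\xi$ and the record before $t$. We call this function the *protocol*. Let $\mathcal P_n$ be the functional ANOVA class of Section 3, with all such protocols allowed.

**Theorem 4.1.** (i) *If the protocol is supplied to the statistician, the optimal rate is $\max(\epsilon_0,\epsilon_1)$. For each integer $m\ge1$, one estimate attains it for all $0<p\le m+1$ and $0<H\le1$.*

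(ii) *Among estimates that do not depend on the protocol, the optimal rate is $\max(\epsilon_0,\epsilon_1,\epsilon_2)$.*

Visits of this kind are ignorable. The protocol enters the density of a record only through the factor $\prod_{V_j\le T}\pi(V_j)\exp(-\int Y\pi\,dt)$, which involves neither $\eta$ nor the dynamics of the marker. Hence (ii) covers every joint likelihood or Bayes procedure whose sieve, penalty or prior is chosen without reference to the protocol. For fixed $\lambda$ and $p>1$, all of them lose a power of $n$ in the worst case.

## 5. Conclusion

With complete paths, concavity of the log-likelihood leads to optimal rates. With intermittent observation, the property that carries over is monotonicity of an estimating function. The optimal rate then depends jointly on the smoothness of the hazard, the roughness of the marker and the frequency of short gaps between visits.

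The results assume that the marker is measured without error and that (1.1) is correctly specified. Measurement error, and possible gains from paths smoother than Lipschitz, are not treated.

## Appendix A. Proof of Theorem 2.1

Let $\zeta\in(0,1)$ be a small constant depending on $K,L,M$, to be fixed below. Put $r=M(2\delta)^H\ge2\delta$. Choose $c_0\le1/(2M)$ with $M(2c_0)^H\le\zeta$, so that $B_nr\le\zeta$. For an orthonormal basis of $\mathbb G$ we have $\sum_i\phi_i^2\le A_n^2$. Hence $N_n\le A_n^2$, and $A_n^2\le n$ for large $n$.

### Expected values

Write $D=|U-\bar U|$ and $\mathcal W(Z)=(\lambda\delta)^{-1}E\int QZ\,dt$. Each window has length at most $\delta$. If $V_j\le1-2\delta$, the window after $V_j$ has full length on the event in Condition 2.2(ii). Conditioning on $\mathcal F_{V_j}$ and summing over $j$ gives, for $f\ge0$ and $0\le l\le L+3$,
$$\mathcal W(f(\bar U))\ge M^{-2}\int_{u_1\le1-2\delta}f,\qquad \mathcal W(f(\bar U)D^l)\le Mr^l\int f. \tag{A.1}$$

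Let $\phi\in\mathbb G$. Translating the strip $u_1>1-2\delta$ by $2\delta$ shows that
$$\|\phi\|^2\le3\int_{u_1\le1-2\delta}\phi^2+2\|\mathrm{osc}_r\phi\|^2.$$
If $2^L\zeta^2\le1/4$, it follows that $\|\phi\|^2/(6M^2)\le\mathcal W(\phi(\bar U)^2)\le M\|\phi\|^2$. Next,
$$(\Delta\phi)^2\le\mathrm{osc}_r\phi(\bar U)^2+\sum_{i\ge1}\mathrm{osc}_{2^ir}\phi(\bar U)^2\Big(\frac D{2^{i-1}r}\Big)^{L+3}.$$
By (2.2) and (A.1),
$$\mathcal W((\Delta\phi)^2)\le C(L,M)\,\zeta^2\|\phi\|^2. \tag{A.2}$$

### Empirical quadratic forms

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4) in the following form. If $Z_i$ are i.i.d. nonnegative definite $N_n\times N_n$ matrices of operator norm at most $R$, then
$$P(\|E_nZ-EZ\|_{\rm op}>t)\le2N_n\exp\big[-nt^2/\{2R(\|EZ\|_{\rm op}+t)\}\big].$$

Set $\|\phi\|_n^2=(\lambda\delta)^{-1}E_n\int Q\phi(\bar U)^2dt$. The matrix contributed by one subject has norm at most $A_n^2/(\lambda\delta)$. Thus, with probability tending to one,
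$$\|\phi\|^2/(7M^2)\le\|\phi\|_n^2\le2M\|\phi\|^2,\qquad\phi\in\mathbb G. \tag{A.3}$$

For part (ii), set
$$\Gamma_n(\phi)=\frac1{\lambda\delta}E_n\int Q\Big[\{\zeta+\min(B_nD,2)\}\phi(\bar U)^2+\zeta^{-1}(\Delta\phi)^2\Big]\frac{dV}\pi.$$
The integrand is predictable, so (A.1) and (A.2) give $E\Gamma_n(\phi)\le C_1\zeta\|\phi\|^2$ with $C_1=C_1(L,M)$.

The process $f=\pi_nQ/\pi$ lies in $[0,1]$, and $\exp\{\int_0^tf\,dV-\int_0^t(e^f-1)\pi\,dv\}$ is a supermartingale. Since $e^f-1\le2f$,
$$P\Big(\int Q\,dV/\pi>2+2\pi_n^{-1}\log n\Big)\le n^{-2}.$$
Replace a subject's matrix by zero on this event. This decreases its expectation, and with probability at least $1-1/n$ it changes no subject in the sample. The truncated matrices have norm $O(A_n^2(1+\pi_n^{-1}\log n)/(\lambda\delta))$. Thus, with probability tending to one,
$$\Gamma_n(\phi)\le(C_1+1)\zeta\|\phi\|^2,\qquad\phi\in\mathbb G. \tag{A.4}$$

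### Monotonicity

Let $g,g'\in\mathbb G_K$ and $\phi=g-g'$. Then $e^g-e^{g'}=\phi w$, where $w=\int_0^1e^{g'+\alpha\phi}d\alpha$. We have $e^{-K}\le w\le e^K$ and $|\Delta w|\le Ke^K\min(B_nD,2)$. Since $\Delta(\phi w)=w(U)\Delta\phi+\phi(\bar U)\Delta w$,
$$\Psi^k(g';\phi)-\Psi^k(g;\phi)\ge e^{-K}\|\phi\|_n^2-kKe^K\Gamma_n(\phi).$$
Fix $\zeta$ so small that also $Ke^K(C_1+1)\zeta\le c_1:=e^{-K}/(14M^2)$. Then (A.3), together with (A.4) when $k=1$, implies
$$\Psi^k(g';\phi)-\Psi^k(g;\phi)\ge c_1\|\phi\|^2. \tag{A.5}$$
In particular, (2.1) has only one solution.

### Estimation error

Choose $g^*\in\mathbb G$ with $\|g^*-\eta\|_\infty=\rho_n$, so that $g^*\in\mathbb G_K$. Then
$$\Psi^k(g^*;\phi)=S^k(\phi)+\frac1{\lambda\delta}E_n\int Q\phi(\bar U)e_k\,dt,$$
where $e_0=e^{\eta(U)}-e^{g^*(\bar U)}$, $e_1=e^{\eta(U)}-e^{g^*(U)}$, and
$$S^k(\phi)=\frac1{\lambda\delta}E_n\int Q\phi(\bar U)\Big\{(dN-e^{\eta(U)}dt)-k\,\Delta e^{g^*}\Big(\frac{dV}\pi-dt\Big)\Big\}.$$
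For $\phi=\hat\eta^k-g^*$, (2.1) gives $\Psi^k(\hat\eta^k;\phi)\ge0$. Write $\|S^k\|$ for the norm of the linear functional $S^k$ on $\mathbb G$. By (A.5), (A.3) and the Cauchy–Schwarz inequality,
$$\|\hat\eta^k-g^*\|^2\le C\Big(\|S^k\|^2+\frac1{\lambda\delta}E_n\int Qe_k^2\,dt\Big). \tag{A.6}$$

Now $|e_1|\lesssim\rho_n$ and $|e_0|+|\Delta e^{g^*}|\lesssim\rho_n+D^\beta$. By (A.1), the last term of (A.6) has expectation $O(\rho_n^2+(1-k)\delta^{2H\beta})$.

The variable $S^k(\phi)$ is an average of independent martingale integrals. The isometry for each of the two martingales and (A.1) give
$$ES^k(\phi)^2\lesssim\frac{\|\phi\|^2}{n\lambda\delta}\Big\{1+k\,\frac{\rho_n^2+\delta^{2H\beta}}{\pi_n}\Big\}.$$
Sum over an orthonormal basis, and note that $N_n/(n\lambda\delta\pi_n)\to0$ in part (ii). Markov's inequality completes the proof.

## Appendix B. Proofs of Theorems 3.1 and 3.2

### Upper bounds

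Build $\mathbb G$ from $\mathcal S$ and splines of degree $m\ge\max(1,p-1)$ on $J$ equal intervals, and put $b=1/J$. Then $N_n\asymp J^d$, $A_n^2\lesssim J^d$ and $\rho_n\lesssim b^p$ (Huang (2001), Section 2.3 and Lemma D.1).

Each $g\in\mathbb G$ is continuous and is a polynomial of bounded degree on each cube $I$ of the grid. Hence
$$\sup_I|\nabla g|\lesssim J\sup_I|g|\lesssim J^{1+L/2}\|g\|_{L_2(I)}.$$
At most $(3+2Jr)^L$ cubes lie within distance $r$ of a given cube, so (2.2) holds with $B_n\asymp J$. Take $K=1+LM\#(\mathcal S)$ and $\beta=\min(p,1)$. In both cases below, $b$ is bounded by a negative power of $n$.

For $\hat\eta^0$, take $b^{2p}\asymp\max(\epsilon_0,\epsilon_1,\epsilon_2)$ and $\delta=c\min(\lambda^{-1},b^{\max(p,1)/H})$. Then $J^d/(n\lambda\delta)+\delta^{2H\beta}\lesssim b^{2p}$, and Theorem 2.1(i) gives the rate $b^{2p}$ under every scheme. Since $\epsilon_2\le\epsilon_1$ for $p\le1$, it remains only to treat (R) with $p>1$.

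For $\hat\eta^1$, take $b^{2p}\asymp\max(\epsilon_0,\epsilon_1,\epsilon_3)$ and $\delta=c\min(\lambda^{-1},b^{1/H})$. We may take $\pi_n\asymp\lambda(\lambda\delta)^{\gamma-1}$. Then
$$\frac{J^d}{n\lambda\delta}\lesssim b^{2p},\qquad\frac{J^d}{n\lambda\delta\pi_n}\lesssim b^{2p-2},\qquad\delta^{2H}\lesssim b^2.$$
As $p>1$, Theorem 2.1(ii) applies and gives the rate $b^{2p}$.

For Theorem 3.2, apply Theorem 2.1(i) to the space of affine functions, with $\delta=c\min\{\lambda^{-1},(n\lambda)^{-1/(2H+1)}\}$.

### Two constructions

In both constructions follow-up ends at the first event or at time one. Only one marker coordinate, denoted by $x$, moves. Its range is divided into equal cells, and the marker stays in one cell, chosen uniformly at time zero. The other marker coordinates are constant, independent and uniform.

We add the cell, the constant coordinates and, under (S), the schedule to the record. This can only increase the Kullback–Leibler divergence $\mathcal K$ between the laws of one record. If two laws of the record differ only in their event hazards $\bar\alpha,\bar\alpha_0$ and in the conditional laws $f_t,f_t^0$ of what is seen at a visit, and $\bar\alpha_0\ge1$, then the likelihood formula of Jacod (1975) gives
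$$\mathcal K\le E\int Y(\bar\alpha-\bar\alpha_0)^2dt+E\sum_jY(V_j)\,\mathcal K(f_{V_j},f^0_{V_j}). \tag{B.1}$$

Call $h$ *balanced at width $b$* if its integral in $x$ over each cell of length $b$ vanishes for all values of the other coordinates.

**Lemma B.1.** *Let $h$ be balanced at width $b$, with $|h|\le a\le1/2$. Under each scheme there are laws $P_h$ with hazard $1+h$ that satisfy Conditions 2.1 and 2.2 and*
$$\mathcal K(P_h,P_0)\lesssim a^2\min(1,\lambda b^{1/H}).$$
*The law of the marker depends only on $b$ and $H$.*

**Proof.** Put $\tau=b^{1/H}$. Let $\vartheta_0,\vartheta_1,\dots$ be independent and uniform on $\mathbb R/\mathbb Z$. During the block $[i\tau,(i+1)\tau)$, let $\vartheta(t)$ move at constant speed in the positive direction from $\vartheta_i$ to $\vartheta_{i+1}$. In the cell $[x_*,x_*+b]$, set $X(t)=x_*+2b\,\mathrm{dist}(\vartheta(t),\mathbb Z)$. The visits are independent of the marker, and Poisson under (U).

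The path has speed at most $2b/\tau$ and range at most $b$, so it is $H$-Hölder with constant 2. By rotation invariance, $X(t)$ is uniform on its cell. Since the hazard is bounded, Condition 2.2 holds.

With complete paths the divergence is at most $a^2$. For the other bound, reveal at each visit the pair $(\vartheta_i,\vartheta_{i+1})$ of the current block. Given the record and survival to a time $t$ in block $i$, the law of the path under $P_h$ is its conditional law under $P_0$ tilted by $\exp\{-\int_0^th(U)\,dv\}$.

The part of this integral before time $(i-1)\tau$ depends only on $\vartheta_0,\dots,\vartheta_{i-1}$. Under $P_0$ these variables are conditionally independent of the current pair. The rest of the integral is at most $2a\tau$ in absolute value. Hence the two conditional laws of the current pair have density ratio between $e^{-4a\tau}$ and $e^{4a\tau}$.

Each visit therefore contributes $O(a^2\tau^2)$ to (B.1). If there has been no visit in the current or preceding block, balance gives $|\bar\alpha-1|\lesssim a^2\tau$. The remaining times have expected total length at most $2\lambda\tau$, and there $|\bar\alpha-1|\le a$. Thus $\mathcal K\lesssim\lambda\tau a^2$. $\square$

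In the second construction, the marker moves so as to cancel the change in the hazard.

**Lemma B.2.** *There is a constant $c_2>0$ with the following property. Let $h$ be continuously differentiable, with $|h|\le a\le1/48$ and $|\partial_th|,|\partial_xh|\le1/2$. In each case below there are laws $P_h$ with hazard $e^x+h$ that satisfy Conditions 2.1 and 2.2.*

(i) *Under (S) or (U), if $\lambda a^{1/H}\le c_2$, then $\mathcal K(P_h,P_0)\lesssim\lambda a^{2+1/H}$.*

(ii) *Under (R) with $\gamma>2H$, if $h$ is balanced at width $b$ and $\lambda b^{1/H}\le c_2$, then*
$$\mathcal K(P_h,P_0)\lesssim a^2\big(\lambda a^{1/H}+\lambda^{1+\gamma}b^{\gamma/H-2}\big).$$

*For given $a$ and $b$, the law $P_0$ does not depend on $h$.*

**Proof.** Let the cell width be $w=b$ in (ii), and the reciprocal of an integer with $24a\le w\le48a$ in (i). Put $\tau=w^{1/H}$. Call a visit *isolated* if it is the first visit or follows a gap of length at least $\tau$. Take $c_2$ so small that $\lambda\tau\le1/8$ and, under (R), a gap is shorter than $\tau$ with probability at most $1/8$.

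*Step 1: spreading.* Let the cell be $[x_*,x_*+w]$. Suppose the last visit, at time $v$, recorded the value $x_0$, and write $s=t-v$. Set
$$\ell=w\min\{1,(s/\tau)^H\}\ \text{ if that visit was isolated},\qquad \ell=w\min(1,s/\tau)\ \text{ otherwise}.$$
Before the first visit set $\ell=w$. For $0\le z\le1$, define
$$\varphi_\theta(t,z)=(1-\ell/w)x_0+(\ell/w)x_*+\ell z+\theta z(1-z).$$
If $|\theta|\le\ell/2$, this maps $[0,1]$ increasingly onto a subinterval $I_t$ of the cell. The interval has length $\ell$ and does not depend on $\theta$.

*Step 2: cancellation.* Put $\alpha=e^x+h$, extended with slope one in $x$ outside $[0,1]$. Suppressing the constant coordinates, let
$$F(\theta)=\int_0^1\{\alpha(t,\varphi_\theta(t,z))-e^{\varphi_0(t,z)}\}\,dz.$$
Then $|F(0)|\le a$, and $F$ has slope at least $1/12$ because $\partial_x\alpha\ge1/2$. Its root $\theta^*$ satisfies $|\theta^*|\le12a$. Since $F$ is Lipschitz in $(t,\ell)$, so is $\theta^*$, with an absolute constant.

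Let $\theta$ be the point of $[-\mu,\mu]$ nearest to $\theta^*$, where $\mu\le\ell/2$ is chosen as follows.

- Under (R), $\mu=\ell/2$ after an isolated visit and $\mu=0$ otherwise.
- Under (S), $\mu=(w/2)\min\{1,\min_j|t-V_j|/\tau\}$.
- Under (U), $\mu=\ell/2$.

Write $\varphi=\varphi_\theta$. We have
$$|\theta|\le12a,\qquad|F(\theta)|\le a,\qquad F(\theta)=0\ \text{ if }\mu\ge12a. \tag{B.2}$$
Under (R), balance also gives $\theta=F(\theta)=0$ when $\ell=w$. If $h=0$, then $\theta=0$ at all times.

*Step 3: removing selection by survival.* Set $X(t)=\varphi(t,Z(t))$. At time zero and after each visit, $Z$ is drawn afresh from the uniform distribution on $[0,1]$. The path of $X$ is continuous because $\ell$ restarts at zero. Under (U), let the visit intensity be $\pi(t,Z(t))$, where
$$\pi(t,z)=\lambda\,\partial_z\varphi(t,z)/\ell\in[\lambda/2,3\lambda/2].$$
Put $k(t,z)=\alpha(t,\varphi(t,z))$, adding $\pi(t,z)$ under (U), and put $\bar k(t)=\int_0^1k(t,z)\,dz$. Between visits, let
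$$\frac{dZ}{dt}=-\int_0^{Z}\{k(t,z)-\bar k(t)\}\,dz.$$
After the event the marker is frozen.

This vector field is Lipschitz in $Z$ and vanishes at 0 and 1. Its flow has Jacobian $\exp\{-\int(k-\bar k)\}$, the integral being taken along the trajectory. The probability of no event and no further visit along that trajectory is $\exp(-\int k)$, up to a factor that does not depend on the trajectory. The ratio of this probability to the Jacobian is the same for all trajectories. Therefore $Z(t)$ is exactly uniform, given the record before $t$ and survival to $t$.

The law of the record is now explicit.

- The event hazard is $\bar\alpha=\int_0^1\alpha(t,\varphi)\,dz$, so $\bar\alpha-\bar\alpha_0=F(\theta)$.
- Under (U), visits occur at rate $\int_0^1\pi\,dz=\lambda$. A change of variables shows that the recorded value is uniform on $I_t$.
- Under (S), the recorded value is uniform on $I_t$, because $\mu=0$ at visits.
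- Under (R), the recorded value has the law of $\varphi(t,Z)$ with $Z$ uniform. Its density is at most $2/\ell$, and its divergence from the uniform law on $I_t$ is
$$-\int_0^1\log\{1+(\theta/\ell)(1-2z)\}\,dz\le(\theta/\ell)^2. \tag{B.3}$$

*Step 4: Condition 2.1.* We have $|dZ/dt|\lesssim\lambda\le1/\tau$ and $1\le w/\tau$. The marker thus has speed $O(w/\tau)$, except on the initial pieces, of length at most $\tau$, that follow isolated visits. On those pieces $\ell=s^H$, and the marker is $H$-Hölder with a bounded constant.

Isolated visits are at least $\tau$ apart, so an interval of length $s<\tau$ meets at most two such pieces. The displacement over it is $O(ws/\tau+s^H)=O(s^H)$. For $s\ge\tau$, the displacement is at most $w\le s^H$.

*Step 5: Condition 2.2.* Part (ii) holds for large $M$, since the event hazard is bounded and gaps shorter than $1/(M\lambda)$ are improbable. For part (i), suppress the events in the law of the record. This changes the measure in question by a factor between 1 and $e^3$.

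The visit times then have mean density $\lambda$. Isolated visits have mean density at least $7\lambda/8$, and their recorded values are uniform on the cell. This gives the lower bound.

If $x_0$ has density at most $G/w$ with $G\ge1$, the next recorded value has density at most
$$2\min\{G/(w-\ell),\,1/\ell\}\le4G/w.$$
Visits that follow an isolated one by $i$ consecutive short gaps have mean density at most $\lambda8^{-i}$ in time. The total density is therefore at most $\lambda\sum_{i\ge0}(4/8)^i=2\lambda$.

*Step 6: the divergence.* Under (S) and (U), visits contribute nothing to (B.1). By (B.2), $F(\theta)$ vanishes except within time $\tau$ of a visit. Hence $\mathcal K\lesssim\lambda\tau a^2$, which proves (i).

Under (R), $F(\theta)$ can be nonzero only for time $(24a)^{1/H}$ after an isolated visit and for time $\tau$ after any other visit. The expected number of the latter visits is $O(\lambda(\lambda\tau)^\gamma)$. By (B.2) and (B.3), the recorded values contribute at most
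$$\lambda\int_0^\tau\lambda q(\lambda s)\,(12a/s^H)^2\,ds\lesssim\lambda(\lambda\tau)^\gamma a^2/b^2.$$
Adding these terms proves (ii). $\square$

### Lower bounds

Choose $s\in\mathcal S$ with $\#(s)=d$ that contains a marker coordinate $x$. Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi\,dx=0$ for all values of the other arguments.

Given a target rate $\epsilon$, put $J=\lceil\epsilon^{-1/(2p)}\rceil$, $b=1/J$ and $a=c_3b^p$, where $c_3\le1$ is a small constant. For $\omega\in\{0,1\}^{J^d}$, indexed by $i\in\{0,\dots,J-1\}^d$, set
$$h_\omega(u)=a\sum_i\omega_i\,\psi(Ju_s-i).$$
These functions are balanced at width $b$. For large $M$ and $n$, both $\log(1+h_\omega)$ and $\log(e^x+h_\omega)$ belong to $\Theta$. When $p>1$, the first derivatives of $h_\omega$ tend to zero uniformly.

The Varshamov–Gilbert bound gives at least $2^{J^d/8}$ nonzero vectors $\omega$ such that, together with $\omega=0$, the log-hazards have pairwise squared distances at least $ca^2$. Fano's inequality then gives the lower bound $\epsilon$, provided $n\mathcal K(P_{h_\omega},P_0)\le c_4J^d$ for a small absolute constant $c_4$ (Tsybakov (2009), Lemma 2.9 and Theorem 2.5).

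For $\epsilon=\max(\epsilon_0,\epsilon_1)$, we have $nb^{2p+d}\min(1,\lambda b^{1/H})\le1$. Lemma B.1 therefore gives the required inequality when $c_3$ is small. This settles the case $p\le1$. It also settles (R) with $\gamma\le2H$, for then $\epsilon_3\le\epsilon_0$.

In the remaining cases, take $\epsilon=\epsilon_2$ under (S) and (U), and $\epsilon=\min(\epsilon_2,\epsilon_3)$ under (R). We may assume that $\epsilon/\epsilon_0$ exceeds a large constant, so that $\iota=1/(nb^{2p+d})$ is small. By the choice of $b$,
$$\lambda b^{p/H}\le\iota\qquad\text{and, under (R),}\qquad\lambda(\lambda b^{1/H})^\gamma b^{-2}\le\iota.$$
Lemma B.2 therefore applies, and it gives $n\mathcal K\lesssim na^2\iota=c_3^2J^d$. This proves Theorem 3.1.

For Theorem 3.2, compare $\eta=x$ with $\eta=(1+a/8)x$. For small $a$, the difference $h$ of the hazards satisfies $|h|,|\partial_xh|\le a$. A constant uniform marker with independent visits gives $\mathcal K\le a^2$. The two-point bound (Tsybakov (2009), Theorem 2.2) then yields the term $1/n$.

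Next take $a=(n\lambda)^{-H/(2H+1)}$. We may assume that $na^2$ is large, so that $\lambda a^{1/H}=1/(na^2)\le c_2$. Lemma B.2(i) gives $n\mathcal K\lesssim1$, and the two-point bound yields the second term.

## Appendix C. Proof of Theorem 4.1

### Part (i)

Poisson visits follow a protocol, so Lemma B.1 gives the lower bound as in Appendix B.

For the upper bound, use splines of degree $m$. Consider all pairs $i=(J,\delta)$ for which $J$ and $1/(\lambda\delta)$ are nonnegative integer powers of two, $J\ge\log^3n$, and $v_i:=J^d/(n\lambda\delta)\le1$. There are $O(\log^2n)$ such pairs. Write $\hat\eta_i$ for the corresponding estimate $\hat\eta^1$, and $\rho_J$ for the approximation error.

Call a pair *accepted* if (A.3) and (A.4) hold. This can be checked from the records and involves neither $p$ nor $H$. For large $n$ and every accepted pair, (A.6) and the bound $\|1\|_n^2\le2M$ give
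$$\|\hat\eta_i-\eta\|^2\le C(\|S_i^1\|^2+\rho_J^2). \tag{C.1}$$

In orthonormal coordinates, $S_i^1=E_nW$ for a mean-zero vector $W$. Since $\pi\ge1/2$, its covariance matrix $\Sigma$ has norm $O(1/(\lambda\delta))$. Hence $E\|S_i^1\|^2\lesssim v_i$.

Moreover, $W$ has Euclidean length $O(A_nR/(\lambda\delta))$, where $R=\int Q(dN+dV/\pi+dt)$. The increasing process defining $R$ has bounded jumps and a bounded compensator. Stopping it when it first exceeds $y$ gives $E(R-y)_+\le CP(R\ge y)$. Integrating against $y^{l-2}$ yields $ER^l\le lC\,ER^{l-1}$ for $l\ge2$. Therefore $ER^4\lesssim ER\lesssim\lambda\delta$, and
$$\mathrm{Var}(\|S_i^1\|^2)\le\frac{E(W^TW)^2}{n^3}+\frac{2\,\mathrm{tr}\,\Sigma^2}{n^2}\lesssim v_i^2\Big(\frac1{n\lambda\delta}+\frac1{J^d}\Big)\lesssim\frac{v_i^2}{\log^3n}.$$
By Chebyshev's inequality and (C.1), with probability tending to one,
$$\|\hat\eta_i-\eta\|^2\le C_2(v_i+\rho_J^2)\qquad\text{for all accepted }i. \tag{C.2}$$
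The constant $C_2$ does not depend on $p$ or $H$.

Call an accepted pair $i=(J,\delta)$ *stable* if
$$\|\hat\eta_i-\hat\eta_{i'}\|^2\le6C_2(v_i+v_{i'})$$
for every accepted pair $i'=(J',\delta')$ with $J'\ge J$. Our estimate uses a stable pair with the smallest $v_i$, and is zero if there is none.

Put $\epsilon=\max(\epsilon_0,\epsilon_1)$. Choose $i_*=(J_*,\delta_*)$ with $J_*\asymp\epsilon^{-1/(2p)}$ and with $\delta_*\asymp\min(\lambda^{-1},J_*^{-1/H})$ small enough for Theorem 2.1. Then $v_{i_*}\asymp\epsilon$. Enlarging $J_*$ by a constant factor ensures that $\rho_J^2\le v_{i_*}$ for all $J\ge J_*$.

By Appendix A, $i_*$ is accepted with probability tending to one, and on (C.2) it is then stable. The selected pair thus has $v_i\le v_{i_*}$. If its value of $J$ is at least $J_*$, then (C.2) bounds its squared error by $2C_2v_{i_*}$. Otherwise, stability puts the estimate within squared distance $12C_2v_{i_*}$ of $\hat\eta_{i_*}$. In both cases the squared error is $O(\epsilon)$.

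### Part (ii)

The estimate $\hat\eta^0$ does not use the protocol, and it gives the upper bound.

For the lower bound, take the laws constructed for (U) in Appendix B. In each of them, all the auxiliary draws that define the marker can be generated from one uniform variable $\Xi$. The visit intensity is then a function of $t$, $\Xi$ and the past visit times.

For an integer $R$ and $\sigma\in[0,1]^R$, set
$$\Xi=R\xi+\sigma_{\lceil R\xi\rceil}\pmod 1,$$
where the recorded baseline variable $\xi$ is uniform. For each fixed $\sigma$, the variable $\Xi$ is uniform, so the law of $(N,T,X,V)$ is unchanged. The visits now follow a protocol. Conditions 2.1 and 2.2 continue to hold, because the Hölder bound is pathwise and the bounds on both intensities are unchanged. Hence the law belongs to $\mathcal P_n$.

Now let the coordinates of $\sigma$ be independent and uniform. Except on an event of probability at most $n^2/R$, the $n$ subjects have distinct indices $\lceil R\xi\rceil$. Given any such baseline values, their variables $\Xi$ are independent and uniform.

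Averaged over $\sigma$, the sample is therefore within total variation distance $n^2/R$ of a sample under (U) accompanied by independent uniform variables. An estimate that does not depend on the protocol thus acts as a randomized estimate under (U). Taking $R=n^3$ and applying the lower bound of Appendix B completes the proof.
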